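\documentclass[11pt,onecolumn,draftcls]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dg}{d_s^{\rm g}}
\newcommand{\da}{d_s^{\rm a}}
\newcommand{\dopt}{d_s^{*}}

\begin{document}

\title{Worst-Case Performance of Greedy Index Assignment for Multiple
Description Lattice Vector Quantizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang and Wu gave a greedy index assignment algorithm for multiple
description lattice vector quantizers (MDLVQ). They conjectured that it
is always optimal once it is augmented by local adjustments between
adjacent Voronoi cells. We work in their model (high resolution,
averaging decoders, shift-invariant labels, clean sublattices), with
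adjacency meaning a common facet. We show that the conjecture fails on
cubic lattices of large enough dimension, for every number of
descriptions $K\ge2$ and every loss probability $0<p<1$. For $K=2$ and
geometrically similar sublattices, the side distortion $d_s$ of the
augmented algorithm, which excludes the central distortion, can exceed
the optimum by a factor arbitrarily close to $2$.

The loss is nevertheless bounded. For every lattice, clean sublattice,
$K$ and $p$, the greedy algorithm is within a factor $5$ of the minimum
$d_s$. If the sublattice need not be similar, this factor cannot be
lowered below $4$. Finally, the two conditions under which the greedy
algorithm was known to be exactly optimal for $K=2$, that the sublattice
be centric and $S$-similar, can be met for only finitely many pairs of
dimension $L\ge2$ and index $N\ge2$.
\end{abstract}

\section{Introduction}

A multiple description code sends a signal in $K$ packets, any subset of
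which yields a reconstruction. Vaishampayan \cite{V93} obtained such
codes by following an ordinary quantizer with an index assignment, which
labels each codeword by a tuple of coarser indices. In multiple
description lattice vector quantization (MDLVQ), the codewords form a
lattice $\Lambda\subset\mathbb{R}^L$ and the labels are $K$-tuples of
points of a sublattice $\Lambda_s$ of index $N$. Once the lattices are
chosen, the labeling is all that remains to be designed.

Vaishampayan, Sloane and Servetto \cite{VSS} developed this scheme for
two descriptions. Diggavi {\it et al.} \cite{DSV} computed labelings by
bipartite matching, and {\O}stergaard {\it et al.} \cite{OJH} carried the
matching approach over to any $K$. Huang and Wu \cite{HW} replaced
matching by a greedy rule. The centroid of a label lies in the
$K$-fraction lattice $\Lambda_s/K$. Their rule sends each central point
to the nearest such centroid and then uses the most compact labels
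available there.

Three claims of optimality accompany this rule in \cite{HW}. It is
asymptotically optimal for a fixed lattice and similar sublattices as
$N\to\infty$. It is exactly optimal for $K=2$ if the sublattice is centric
and $S$-similar. And it is conjectured to be optimal for all lattices and
all $K$ and $N$ when followed by a local adjustment, which transfers one
point at a time to a neighboring centroid.

Liu and Zhu \cite{LZ} later combined the fraction lattice with a
transportation model. Zhang, Klejsa and Kleijn \cite{ZKK} found an optimal
scalar assignment for every $K$ after translating the side codebooks so
that all centroids become equivalent. To our knowledge, the conjecture
has remained open, and no bound has been given on the loss of the greedy
rule that holds for all lattices and finite $N$.

In this paper we refute the conjecture for every $K$ and $p$, and we bound
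from both sides how much an optimal assignment can gain over the
algorithms of \cite{HW}. The gain in the side distortion $d_s$ never
exceeds a factor $5$, whatever the dimension. Table \ref{tab:main}
collects the results. We also show that a centric, $S$-similar sublattice
of index $N\ge2$ forces $\Lambda$ to be a very dense sphere packing. The
exact optimality theorem of \cite{HW} therefore has no nontrivial
instances in high dimensions.

\begin{table}[htb]
\centering
\caption{Supremum of the ratio of $d_s$ to its minimum, over all
dimensions and all clean sublattices in the stated class. Every lower
bound comes from $K=2$.}
\label{tab:main}
\begin{tabular}{|l|c|c|}
\hline
Class & Greedy & Augmented\\ \hline
Any sublattice, any $K$ & in $[4,5]$ & in $[5/2,5]$\\
Similar sublattice, any $K$ & in $[5/2,5]$ & in $[2,5]$\\
$K=2$, $S$-similar, $N\le3^L$ & $5/2$ & in $[1.1,5/2]$\\
$K=2$, greedy labels all short (Definition \ref{def:short}) & $5/2$ & $5/2$\\
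\hline
\end{tabular}
\end{table}

Section \ref{sec:pre} recalls the model and the two algorithms. Section
\ref{sec:false} refutes the conjecture, and Section \ref{sec:size}
measures the loss for two descriptions. Section \ref{sec:five} proves the
general guarantee and examines its tightness. Section \ref{sec:centric}
treats centric, $S$-similar sublattices, and Section \ref{sec:end} closes
with the remaining gaps.

\section{Preliminaries}
\label{sec:pre}

\subsection{Lattice and Sublattice}

We use the ordinary Euclidean norm. The normalization by $L$ in \cite{HW}
affects none of our ratios. Let $V_s$ be the Voronoi cell of $\Lambda_s$
at the origin. Except in Section \ref{sec:centric}, the sublattice is
assumed to be \emph{clean}: no point of $\Lambda$ lies on the boundary of
$V_s$. Each $\lambda\in\Lambda$ then has a unique nearest sublattice point
$Q(\lambda)$. The residuals $\rho(\lambda)=\lambda-Q(\lambda)$ form the set
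$T=\Lambda\cap V_s$, which contains one point of each of the $N$ cosets of
$\Lambda_s$.

The sublattice is \emph{similar} if it is a rotated copy of
$\beta\Lambda$, in which case $N=\beta^L$. It is \emph{$S$-similar} if, for
each $\tau\in\Lambda_s/2$, some scaling and rotation about $\tau$ carries
$\Lambda$ onto $\Lambda_s$. The rotation may depend on $\tau$. The
sublattice $m\Lambda$ is $S$-similar for odd $m$ \cite[Sec.~VI]{HW}.

\subsection{Distortion of an Index Assignment}

An index assignment is an injective map $\alpha:\Lambda\to\Lambda_s^K$. As
in \cite{HW}, it is shift-invariant: adding $w\in\Lambda_s$ to $\lambda$
adds $w$ to each component of $\alpha(\lambda)$. It is thus specified by
labels for the $N$ points of $T$, no two of which differ by a common
shift.

For a tuple $t=(t_1,\dots,t_K)$, write $\bar t$ for its centroid and
\[
v(t)=\frac1K\sum_{k=1}^K\|t_k-\bar t\|^2
\]
for its \emph{spread}. At high resolution the cosets are equally likely,
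so $\E$ will denote the average over $\lambda\in T$. Suppose that
descriptions are lost independently with probability $0<p<1$, and that a
decoder missing some of them averages those it receives. The expected
distortion then depends on $\alpha$ only through a positive multiple of
\cite[Sec.~II]{HW}
\begin{equation}
d_s(\alpha)=\Phi(\alpha)+\zeta\Psi(\alpha),\qquad
\Phi(\alpha)=\E\,v(\alpha(\lambda)),\qquad
\Psi(\alpha)=\E\|\lambda-\overline{\alpha(\lambda)}\|^2 .
\label{eq:ds}
\end{equation}
Here
\[
\zeta=\frac{\sum_{k=1}^{K-1}\binom Kk(1-p)^kp^{K-k}}
{\sum_{k=1}^{K-1}\binom Kk(1-p)^kp^{K-k}\frac{K-k}{(K-1)k}} .
\]
The last factor in the denominator lies between $(K-1)^{-2}$ and $1$, so
\begin{equation}
1\le\zeta\le(K-1)^2 .
\label{eq:zeta}
\end{equation}
We call $v(t)+\zeta\|\lambda-\bar t\|^2$ the \emph{cost} of the label $t$
for $\lambda$, and we write $\dopt$ for the minimum of $d_s$.

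Put $d_0=\E\|\rho(\lambda)\|^2$. The identity
\begin{equation}
\frac1K\sum_{k=1}^K\|\lambda-t_k\|^2=v(t)+\|\lambda-\bar t\|^2
\label{eq:id}
\end{equation}
shows that every assignment satisfies
\begin{equation}
d_0\le\Phi(\alpha)+\Psi(\alpha)\le d_s(\alpha).
\label{eq:d0}
\end{equation}

\subsection{Greedy and Augmented Algorithms}

The points of $\Lambda_s/K$ are called \emph{sites}. Let
$f_a(1)\le f_a(2)\le\cdots$ be the spreads of the tuples with centroid
$a$. Both algorithms attach each central point to a site. The $n_a$ points
attached to $a$ receive tuples of spreads $f_a(1),\dots,f_a(n_a)$, in any
order.

The \emph{greedy algorithm} attaches $\lambda$ to its nearest site
$\tau(\lambda)=Q(K\lambda)/K$. Denote its values in (\ref{eq:ds}) by $\dg$,
$\Phi_g$ and $\Psi_g$. Clearly $\Psi_g\le\Psi(\alpha)$ for every $\alpha$.

Two sites are \emph{neighbors} if their Voronoi cells in $\Lambda_s/K$
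share a facet. Transferring $\lambda$, together with its shifts, from a
site $a$ to a neighbor $b$ changes $Nd_s$ by
\begin{equation}
\Delta=f_b(n_b+1)-f_a(n_a)
+\zeta\left(\|\lambda-b\|^2-\|\lambda-a\|^2\right).
\label{eq:delta}
\end{equation}
The \emph{augmented algorithm} starts from the greedy assignment and makes
such transfers as long as one has $\Delta<0$. Its final distortion is
$\da\le\dg$. A particular order of transfers is prescribed in
\cite[Sec.~VII]{HW}. Our results hold for any order.

\begin{definition}
\label{def:short}
A tuple is \emph{short} if it has the least spread among the tuples with
its centroid.
\end{definition}

\begin{property}
\label{prop:Z}
Let $\Lambda_s=\Z$, and let $j\equiv i\pmod K$ with $0\le i<K$. The site
$j/K$ has $\binom Ki$ short tuples. Their entries are
$\lfloor j/K\rfloor$ or $\lceil j/K\rceil$, and they satisfy
$Kv=s(j)\triangleq i(K-i)/K$. Every other tuple at this site has
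$Kv\ge s(j)+2$. Moreover, $s(j)+j^2/K$ is convex in $j$, and
$|s(j+1)-s(j)|<1$.
\end{property}
\begin{IEEEproof}
We have $Kv=\sum t_k^2-j^2/K$. The sum of squares is least exactly when
the entries differ by at most one, and it always has the parity of $j$.
Its minimum is the piecewise linear interpolation of $j^2/K$ between
multiples of $K$, which is convex. The last claim follows from the formula
for $s$.
\end{IEEEproof}

\section{Suboptimality of Local Adjustment}
\label{sec:false}

A site whose short tuples are all in use charges a fixed extra amount for
one more point. This charge can block every single transfer even when a
rearrangement of several points would pay off.

\subsection{A Scalar Example}

Take $K=4$, $\Lambda_s=\Z$ and $\Lambda=\frac1{15}\Z$. The greedy
assignment is as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
Site $a$ & Attached points & $n_a$ & $4f_a(n_a)$ & $4f_a(n_a+1)$\\ \hline
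$0$ & $0,\ \pm1/15$ & $3$ & $2$ & $2$\\
$\pm1/4$ & $\pm2/15,\dots,\pm5/15$ & $4$ & $3/4$ & $11/4$\\
$1/2$ & $6/15,\dots,9/15$ & $4$ & $1$ & $1$\\ \hline
\end{tabular}
\end{center}
No transfer lowers $\Psi$. By the table, a transfer lowers $\Phi$ only if
it goes from a site in $\Z$ to one in $\frac12+\Z$. Such sites are not
neighbors, so the augmented algorithm does nothing.

Now move $1/15$ to the site $1/4$ and, at the same time, move $5/15$ to the
site $1/2$. This changes $4Nd_s$ by
\[
-1+4\zeta\,\frac{11^2-4^2+10^2-5^2}{60^2}=-1+\frac{\zeta}{5}.
\]
For $p=1/2$ we have $\zeta=63/29$, so the change is negative and the
conjecture fails.

This example does not depend on how neighbors are defined. The best single
transfer from $\Z$ to $\frac12+\Z$ changes $4Nd_s$ by $-1+11\zeta/15$,
which is positive for $p=1/2$.

\subsection{Counterexamples for Every $K$ and $p$}

\begin{theorem}
\label{th:allK}
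Let $K\ge2$, $0<p<1$, $\Lambda=\Z^L$ and $\Lambda_s=(2K-1)\Z^L$. If
$3^L>(2KL+1)^6$, then $\da>\dopt$.
\end{theorem}
\begin{IEEEproof}
Put $m=2K-1$ and rescale so that $\Lambda_s=\Z^L$ and
$\Lambda=\frac1m\Z^L$. The sublattice is clean because $m$ is odd. A tuple
is short exactly when it is short in each coordinate. By Property
\ref{prop:Z}, $K$ times the cost for $\lambda$ of a short label at the site
$(j_1,\dots,j_L)/K$ equals $\sum_i\phi_{\lambda_i}(j_i)$, where
\[
\phi_x(j)=s(j)+\frac{\zeta}{K}(j-Kx)^2 .
\]
Since $\zeta\ge1$, each $\phi_x$ is convex.

We first show that the algorithm only ever uses short tuples. In one
coordinate, a cell of $\Z/K$ contains at most two points of $\Z/m$, because
$2/m>1/K$. A cell centered at an integer contains only one, because
$1/m>1/(2K)$. Sites that are not integers have at least two short tuples.
Taking products, we see that the greedy labels are all short.

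Assume inductively that all labels are short, and that each transfer so
far has changed one index $j_i$ of one point by $\pm1$ and has strictly
lowered the corresponding $\phi_{\lambda_i}$. A step from the greedy value
of $j_i$ cannot lower the quadratic term of $\phi_{\lambda_i}$, so it
lowers $\phi_{\lambda_i}$ by less than $1$. By convexity, the same is true
of later steps in that direction. A step backward raises
$\phi_{\lambda_i}$. Thus any available step lowers $\phi_{\lambda_i}$ by
less than $1$.

If the receiving site has no short tuple left, Property \ref{prop:Z} gives
$K\Delta>-1+2>0$, and the transfer is not made. Otherwise $K\Delta$ equals
the change in $\phi_{\lambda_i}$ and all labels stay short. This completes
the induction.

Next consider the $3^L$ points $\lambda\in\{0,\pm1/m\}^L$. For
$x\in\{0,\pm1/m\}$, (\ref{eq:zeta}) gives
\[
\phi_x(\pm1)-\phi_x(0)\ge\frac1K\left(K-1-\frac{\zeta}{m}\right)
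\ge\frac{K-1}{2K-1}\ge\frac13 .
\]
By convexity, $\phi_x(j)\ge\phi_x(0)+|j|/3$ for all $j$.

Regard a short label as a vector in $\Z^{KL}$. Its $\ell_1$ norm is
$\sum_i|j_i|$. At most $(2KL+1)^6$ integer vectors have $\ell_1$ norm at
most $6$. Hence one of our $3^L$ points ends with $\sum_i|j_i|\ge7$, and
$K$ times its cost is at least $\sum_i\phi_{\lambda_i}(0)+7/3$.

Give this point the label $(e_1,-e_1,0,\dots,0)$ instead, where $e_1$ is
the first unit vector. This label is not short, so none of its shifts is
in use. Its cost, multiplied by $K$, is $\sum_i\phi_{\lambda_i}(0)+2$. The
new assignment is valid and strictly better.
\end{IEEEproof}

\section{Size of the Loss for $K=2$}
\label{sec:size}

Theorem \ref{th:allK} improves the label of a single coset. For two
descriptions, where $\zeta=1$, we now exhibit losses by a constant factor.

\subsection{Lattices on Which No Transfer Is Made}

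Let $A_2$ be generated by $1$ and $\omega=e^{i\pi/3}$. We use two base
pairs $\Gamma_0\subset\Lambda_0$, each of index $n$ and with minimum squared
norm $q$ in $\Gamma_0$:
\[
3\Z\subset\Z\quad(n=3,\ q=9),\qquad\qquad
(3-\omega)A_2\subset A_2\quad(n=7,\ q=7).
\]
Both are clean, and $T$ consists of $0$ and the $n-1$ unit vectors. Call a
site \emph{even} if it lies in $\Gamma_0$, and \emph{odd} otherwise.

\begin{property}
\label{prop:base}
In either base pair, the cell of an even site contains one central point,
the site itself. Such a site has one short pair, of spread $0$. The cell
of an odd site contains two central points, each at distance $1/2$. Such a
site has two short pairs, of spread $q/4$. At any site, a pair that is not
short exceeds the least spread by at least $q/2$.
\end{property}
\begin{IEEEproof}
A point $\lambda$ lies in the cell of $a$ exactly when $2\lambda-2a\in T$.
The set $T$ has one element in the zero class of $\Lambda_0/2\Lambda_0$ and
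two unit vectors in each other class. Since $n$ is odd, $2a$ lies in the
zero class only if $a$ is even.

The pairs with centroid $a$ are $(x,2a-x)$ with $x\in\Gamma_0$, and have
spread $\|x-a\|^2$. For even $a$, this is $0$ once and otherwise at least
$q$. For odd $a$, it is $q/4$ twice and otherwise at least $3q/4$.
\end{IEEEproof}

\begin{lemma}
\label{lem:block}
Let $M$ be a lattice, possibly of dimension zero, whose nonzero vectors
have squared norm at least $(q-3)/4$. Let
\[
\Lambda=\Lambda_0^h\oplus M,\qquad \Lambda_s=\Gamma_0^h\oplus M
\]
be orthogonal sums. Then $\Lambda_s$ is clean, $N=n^h$ and
$d_0=h(n-1)/n$. The greedy labels are all short, and
\begin{equation}
\da=\dg=\frac{q+1}{4}\,d_0 .
\label{eq:block}
\end{equation}
If $M$ contains $N$ vectors of squared norm at most $R$, then
$\dopt\le d_0+R/2$.
\end{lemma}
\begin{IEEEproof}
Voronoi cells of an orthogonal sum are products. This gives cleanness and
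the values of $N$ and $d_0$. It also shows that neighboring sites differ in
only one summand.

The greedy algorithm occupies exactly those sites whose last component
lies in $M$. By Property \ref{prop:base}, such a site with $j$ odd
components has $2^j$ points and $2^j$ short pairs. So every short pair
there is used, and no other pair is. Each of these points has cost
$j(q+1)/4$, and $j$ has mean $d_0$. This gives the value of $\dg$.

No transfer lowers the distance term in (\ref{eq:delta}). A transfer in the
summand $M$ does not lower the spread either. A transfer in one of the base
summands leads to a site whose short pairs are all used. The pair it
receives exceeds the least spread there by at least
\[
\min\{q/2,(q-3)/4\}=(q-3)/4 .
\]
The least spread itself falls only when an odd component becomes even, and
it then falls by $q/4$. In that case the squared distance in this component
rises from $1/4$ to at least $1$. Therefore
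\[
\Delta\ge\frac{q-3}{4}-\frac q4+\frac34=0,
\]
and no transfer is made.

For the last claim, each point of $T$ has the form $(x,0)$. Give it the
label $((0,0),(0,y))$, using a different one of the given vectors $y\in M$
for each point. No two of these labels differ by a common shift. By
(\ref{eq:id}), the cost is $\|x\|^2+\|y\|^2/2$.
\end{IEEEproof}

\subsection{The Cubic Lattice}

\begin{theorem}
\label{th:cubic}
Let $K=2$, $\Lambda=\Z^L$ and $\Lambda_s=3\Z^L$. Then $\da=\dg=5L/3$. This
value is optimal if and only if $L\le6$. For all sufficiently large $L$,
we have $\da>1.1\,\dopt$.
\end{theorem}
\begin{IEEEproof}
The value $5L/3$ is Lemma \ref{lem:block} with $M=\{0\}$.

For a label $(t_1,t_2)$ of $\lambda\in T=\{0,\pm1\}^L$, put
$w=(t_1-t_2)/3$ and $u=2\lambda-t_1-t_2$. The cost is
$(9\|w\|^2+\|u\|^2)/4$. An assignment is valid exactly when the $N$ vectors
$w$ are distinct.

Given $\lambda$ and $w$, the possible values of $u_i$ form the class
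$2\lambda_i-3w_i$ modulo $6$. If $\lambda_i\ne0$, the least $u_i^2$ is $1$
for odd $w_i$ and $4$ for even $w_i$. If $\lambda_i=0$, it is $9$ for odd
$w_i$ and $0$ for even $w_i$. Let $j(\lambda)$ count the nonzero entries of
$\lambda$, and let $\kappa(w)$ count the odd entries of $w$. Then
\begin{equation}
4\cdot\text{cost}\ \ge\ 4j(\lambda)+\psi(w),\qquad
\psi(w)=9\|w\|^2-3\kappa(w).
\label{eq:psi}
\end{equation}
Equality can be achieved whenever the odd entries of $w$ lie in the support
of $\lambda$. In all cases it can be achieved to within $12L$.

We have $\psi(w)=6\kappa(w)\le6L$ on $\{0,\pm1\}^L$, and $\psi(w)\ge36$
elsewhere. For $L\le6$, the set $\{0,\pm1\}^L$ therefore gives the $N$
smallest values of $\psi$. Averaging (\ref{eq:psi}) yields
$4\dopt\ge8L/3+4L$, so the greedy assignment is optimal.

For $L\ge7$, the point $(1,\dots,1)$ has greedy cost $5L/2$. The unused
label $(3e_1,-3e_1)$ costs $L+9$, which is smaller.

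For large $L$, let $W$ be the set of vectors with $\lfloor0.48L\rfloor$
entries $\pm1$, with $\lfloor0.014L\rfloor$ entries $\pm2$, and with zeros
elsewhere. On $W$ we have $\psi\le3.384L$. Also
\[
\frac1L\ln|W|\ \to\ -0.506\ln0.506-0.48\ln0.24-0.014\ln0.007
=1.0991\ldots>\ln3 .
\]
So $|W|\ge N$ for large $L$.

Let each $\lambda\in T$ spread one unit of mass uniformly over those
$w\in W$ whose odd entries lie in its support. If there is no such $w$, let
it spread the unit over all of $W$. The fraction of points in the second
case tends to zero, since $0.48<2/3$. The rule is invariant under signed
permutations of the coordinates, and these act transitively on $W$. Hence
each $w$ receives mass $N/|W|\le1$.

We have built a fractional bipartite matching that covers $T$. By the
integrality of the matching polytope, some assignment has no larger cost.
Thus $4\dopt\le(8/3+3.384+o(1))L$, whereas $4\da=20L/3$. The ratio of the
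two constants exceeds $1.101$.
\end{IEEEproof}

Remark IV.1: The central distortion here is $d_c=L/12$. The distortion
$d_c+d_s$ seen with one description thus also exceeds its minimum by more
than $9\%$ for large $L$.

\subsection{Losses Approaching $2$ and $5/2$}

\begin{theorem}
\label{th:two}
Let $K=2$ and $\epsilon>0$.
\begin{enumerate}
\item[(a)] There is a $\beta>1$ such that, in infinitely many dimensions
$L$, some lattice has a clean similar sublattice of index $\beta^L$ with
$\da>(2-\epsilon)\dopt$.
\item[(b)] Some lattice has a clean sublattice, not required to be
similar, for which the greedy labels are all short and
$\da>(5/2-\epsilon)\dopt$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(a) Fix an integer $k\ge1$, and put $r=7^k+1$ and $\beta=7^{1/(2r)}$. For
any integer $l\ge1$, let $h=kl$. Apply Lemma \ref{lem:block} to the
hexagonal base pair with
\[
M=\bigoplus_{i=1}^{r-1}(\beta^iA_2)^h .
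\]
The nonzero vectors of $M$ have squared norm greater than $1=(q-3)/4$.
Therefore $\da=2d_0$, with $d_0=6kl/7$.

Now $\Lambda=\bigoplus_{i=0}^{r-1}(\beta^iA_2)^h$, and $(3-\omega)A_2$ is a
rotated copy of $\beta^rA_2$. So $\Lambda_s$ is obtained from
$\beta\Lambda$ by rotating and permuting two-dimensional summands. It is a
similar sublattice, in dimension $L=2rh$.

The lattice $M$ has $7^kh$ orthogonal hexagonal summands, each with a
nonzero vector of squared norm less than $7$. Form $l$ disjoint groups of
$7^k$ summands, and add up one such vector from each group. This produces
$7^{kl}=N$ distinct vectors of squared norm less than $7l$. Hence
\[
\dopt\le d_0+\frac{7l}2=\left(1+\frac{49}{12k}\right)d_0 .
\]
Take $k$ large, and let $l$ vary.

(b) Use the base pair $3\Z\subset\Z$ with $M=\sqrt{3/2}\,\Z^{3^h}$. Lemma
\ref{lem:block} gives $\da=5h/3$ and $\dopt\le2h/3+3/4$. Let $h\to\infty$.
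\end{IEEEproof}

Remark IV.2: The ratios in Theorem \ref{th:two} concern $d_s$, the quantity
that an index assignment controls. In these two families $d_c$ is much
larger than $d_s$, so the relative effect on $d_c+d_s$ is small, unlike in
Theorem \ref{th:cubic}.

\section{A Non-asymptotic Guarantee}
\label{sec:five}

\subsection{The Greedy Algorithm Is Within a Factor Five}

The greedy algorithm can lose in two ways. Its sites may have no compact
tuple at all, or too many points may compete for the compact tuples of one
site. The first effect is measured by
\[
F=\E\,f_{\tau(\lambda)}(1),
\]
the mean spread of a short tuple at the greedy site. We begin by bounding
the second effect, using the labels of an arbitrary competitor.

\begin{lemma}
\label{lem:crowd}
For every index assignment $\alpha$,
\[
\Phi_g\le F+\frac{2K}{K-1}\,\Phi(\alpha).
\]
\end{lemma}
\begin{IEEEproof}
For a $K$-cycle $\pi$ and a tuple $t$, define the tuple $\delta_\pi(t)$
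with entries $t_k-t_{\pi(k)}$. It has centroid $0$, and it determines $t$
up to a common shift. If $\pi$ is a uniformly random $K$-cycle, the mean of
$v(\delta_\pi(t))$ is
\[
\frac1{K(K-1)}\sum_{k\ne l}\|t_k-t_l\|^2=\frac{2K}{K-1}\,v(t).
\]
So, for some $\pi$, the tuples $\delta_\pi(\alpha(\lambda))$ with
$\lambda\in T$ form a set $\mathcal D$ of $N$ distinct tuples whose mean
spread is at most $\frac{2K}{K-1}\Phi(\alpha)$.

Let $t$ be a short tuple at a site $a$. Each of the sets $t+\mathcal D$ and
$t-\mathcal D$ consists of $N$ tuples with centroid $a$. Since
$v(t+\delta)+v(t-\delta)=2v(t)+2v(\delta)$, one of the two sets has mean
spread at most $f_a(1)+\frac{2K}{K-1}\Phi(\alpha)$.

The points attached to $a$ lie in different cosets of $\Lambda_s$, so
$n_a\le N$. The mean of $f_a(1),\dots,f_a(n_a)$ therefore obeys the same
bound. Now average over $a=\tau(\lambda)$.
\end{IEEEproof}

To bound $F$, we quantize the multiples of $\lambda$ with a common random
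dither and take successive differences. The ingredients are standard:
dithered lattice quantization \cite{ZF}, and delta-sigma quantization,
which {\O}stergaard and Zamir \cite{OZ} used to generate multiple
descriptions. Here they serve only as a proof device.

\begin{lemma}
\label{lem:dither}
For every $K\ge2$,
\[
F\le2d_0+(K-1)\Psi_g\qquad\text{and}\qquad K^2\Psi_g\le2d_0 .
\]
\end{lemma}
\begin{IEEEproof}
Let $\lambda$ and $z$ be independent and uniform on $T$, and put
$z_k=\rho(z+k\lambda)$. For each fixed $\lambda$, the point $z_k$ is
uniform on $T$.

The class of $k\lambda$ is uniform on a subgroup $G$ of
$\Lambda/\Lambda_s$. Given the coset of $G$ that contains $z$, the points
$z$ and $z_k$ are independent and identically distributed. Hence
$\E\langle z,z_k\rangle\ge0$, and
\begin{equation}
\E\|z_k-z\|^2\le2d_0\qquad\text{for every }k .
\label{eq:dith}
\end{equation}
The vector $z_K-z$ is congruent to $K\lambda$ modulo $\Lambda_s$, so it is
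at least as long as $\rho(K\lambda)$. Since
$K^2\Psi_g=\E\|\rho(K\lambda)\|^2$, the second inequality follows.

For the first, define $y_k=Q(z+k\lambda)$ for $0\le k<K$, and
$y_K=Q(K\lambda)$. Let $t_k=y_k-y_{k-1}$. As $y_0=0$, the tuple $t$ has
centroid $\tau(\lambda)$. Its errors are
\[
\lambda-t_k=z_k-z_{k-1}\quad(k<K),\qquad
\lambda-t_K=\rho(K\lambda)-(z_{K-1}-z).
\]
The pair $(z_{k-1},z_k)$ has the same law as $(z,z_1)$. So for $k<K$ the
mean squared error is at most $2d_0$, by (\ref{eq:dith}).

Given $\lambda$, the vector $z_{K-1}-z$ has mean zero. The last mean
squared error is therefore at most $K^2\Psi_g+2d_0$. By (\ref{eq:id}),
\[
F+\Psi_g\le\E\,v(t)+\Psi_g
=\frac1K\sum_{k=1}^K\E\|\lambda-t_k\|^2\le2d_0+K\Psi_g ,
\]
which is the first inequality.
\end{IEEEproof}

\begin{theorem}
\label{th:five}
For every lattice, every clean sublattice, every $K\ge2$ and every
$0<p<1$,
\[
\da\le\dg\le5\,\dopt .
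\]
\end{theorem}
\begin{IEEEproof}
Let $\Phi$ and $\Psi$ be the two terms of an optimal assignment $\alpha$.
Recall that $\Psi_g\le\Psi$, $d_0\le\Phi+\Psi$ and $\zeta\ge1$.

Suppose first that $K=2$. Write $t=\alpha(\lambda)$ and
$\tau=\tau(\lambda)$. The pairs $(t_1,2\tau-t_1)$ and $(t_2,2\tau-t_2)$ have
centroid $\tau$. Their mean spread is $v(t)+\|\bar t-\tau\|^2$. Since
$\tau$ is the site nearest to $\lambda$, we have
$\|\bar t-\tau\|\le2\|\lambda-\bar t\|$. Thus $F\le\Phi+4\Psi$, and Lemma
\ref{lem:crowd} gives
\[
\dg\le(\Phi+4\Psi)+4\Phi+\Psi=5\dopt .
\]

For $K\ge3$, Lemmas \ref{lem:crowd} and \ref{lem:dither} give
\begin{equation}
\dg\le\frac{2K}{K-1}\Phi+2d_0+(K-1+\zeta)\Psi_g .
\label{eq:gen}
\end{equation}
When $K=3$, this is at most $5\Phi+(4+\zeta)\Psi\le5\dopt$.

When $K\ge4$, Lemma \ref{lem:dither} also gives
$(K-2)\Psi_g\le2(K-2)d_0/K^2\le d_0/4$. Then
\[
\dg\le\frac83\Phi+\frac94(\Phi+\Psi)+(1+\zeta)\Psi
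=\frac{59}{12}\Phi+\left(\frac{13}4+\zeta\right)\Psi\le5\dopt .
\]
\end{IEEEproof}

\subsection{Tightness for $K=2$}

A clean sublattice has odd index. Otherwise some $\lambda\notin\Lambda_s$
would have $2\lambda\in\Lambda_s$, and both $Q(\lambda)$ and
$2\lambda-Q(\lambda)$ would be nearest to it. Doubling therefore permutes
the cosets, and for $K=2$
\begin{equation}
\Psi_g=d_0/4 .
\label{eq:quarter}
\end{equation}

\begin{theorem}
\label{th:tight}
For $K=2$, every clean sublattice and every index assignment $\alpha$,
\begin{equation}
\dg\le4\,\Phi(\alpha)+\tfrac52\,d_0 .
\label{eq:tight}
\end{equation}
Over all lattices and clean sublattices, neither coefficient can be
lowered, however much the other is raised. Moreover, the supremum of
$\dg/\dopt$ is at least $4$.
\end{theorem}
\begin{IEEEproof}
Lemma \ref{lem:dither} and (\ref{eq:quarter}) give
$F+\Psi_g\le\frac52d_0$. Lemma \ref{lem:crowd} then yields
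(\ref{eq:tight}).

For the coefficient $4$, take $\Lambda_s=\Z^L$ and
$\Lambda=\frac1N\Z\oplus\Z^{L-1}$, with $L$ fixed and $N$ odd. The mean
squared distance from a fixed point to its $n$ nearest points of $\Z^L$ is
asymptotic to $c_Ln^{2/L}$, where $c_L$ depends only on $L$. The greedy
algorithm uses only the sites $0$ and $e_1/2$ and their shifts, with
$N/2+O(1)$ points at each. So $\dg\sim c_L(N/2)^{2/L}$ as $N\to\infty$.

A competitor $\alpha$ may use the $N$ shortest vectors of $\Z^L$ as the
differences $t_1-t_2$. It can shift each pair so that its centroid is
within $\sqrt L/2$ of the point it labels. Then
$\Phi(\alpha)\sim\frac14c_LN^{2/L}$, while $\Psi(\alpha)$ and $d_0$ stay
bounded. Both $\dg/\Phi(\alpha)$ and $\dg/d_s(\alpha)$ tend to $4^{1-1/L}$.
Now let $L\to\infty$.

For the coefficient $5/2$, take $\Lambda=\epsilon\Z\oplus\Z$ and
$\Lambda_s=3\Lambda$. By Property \ref{prop:base} in each coordinate, the
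greedy labels are short and $\dg=\frac52d_0=\frac53(1+\epsilon^2)$. Label
the nine points of $T$ by $((0,0),(3\epsilon i,0))$ for $i=0,\dots,8$. As
$\epsilon\to0$, this assignment has $\Phi\to0$ and $d_s\to2/3$.
\end{IEEEproof}

\begin{corollary}
\label{cor:exact}
Let $K=2$ and let the sublattice be clean.
\begin{enumerate}
\item[(a)] Over $S$-similar sublattices with $N\le3^L$, the supremum of
$\dg/\dopt$ is exactly $5/2$.
\item[(b)] Over sublattices for which all greedy labels are short, the
suprema of $\dg/\dopt$ and $\da/\dopt$ are both exactly $5/2$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
(a) As in \cite[Sec.~V]{HW}, the similarity about a site $a$ maps the $n_a$
points attached to $a$ to distinct sublattice points, and it multiplies
their distances from $a$ by $\beta\le3$. Each image $x$ gives a pair
$(x,2a-x)$ of spread $\|x-a\|^2$. So $\Phi_g\le9\Psi_g$. By
(\ref{eq:quarter}) and (\ref{eq:d0}),
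$\dg\le\frac52d_0\le\frac52\dopt$. The last example above approaches this
bound.

(b) Here $\dg=F+\Psi_g\le\frac52d_0\le\frac52\dopt$. Theorem
\ref{th:two}(b) gives the matching lower bound.
\end{IEEEproof}

Remark V.1: The sublattices that give the factor $4$ are not similar. They
do not contradict the asymptotic optimality stated in \cite{HW}.

\section{Centric and $S$-Similar Sublattices}
\label{sec:centric}

For $K=2$, the finite-$N$ optimality theorem and the exact distortion
formula in \cite[Sec.~V]{HW} both require a centric, $S$-similar
sublattice. We now show how rarely the two conditions hold together.
Cleanness is not assumed in this section.

\begin{definition}
A sublattice is \emph{centric} if it has a set $T$ of coset
representatives in $\Lambda$ such that no point of $\Lambda\setminus T$ is
shorter than any point of $T$.
\end{definition}

For clean sublattices this is the definition in \cite{HW}. Centric
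sublattices are close relatives of perfect codes in the Euclidean metric.
Campello {\it et al.} \cite{CJSC}, following Golomb and Welch \cite{GW},
bounded the radius of such codes in $\Z^L$ by comparing them with sphere
packings. We make a comparison of the same kind. The additional input is
$S$-similarity, which gives estimates that do not weaken with the
dimension.

\begin{lemma}
\label{lem:radius}
Let $\Lambda$ have minimum distance $1$, and let $\Lambda_s$ be centric and
$S$-similar, of index $\beta^L>1$. Then $r=\max_{\lambda\in T}\|\lambda\|$
satisfies
\[
r\le\frac{\beta+1}2\qquad\text{and}\qquad r^2\le\frac{\beta^2-1}2 .
\]
\end{lemma}
\begin{IEEEproof}
Let $w$ be a shortest nonzero vector of $\Lambda_s$, so that
$\|w\|=\beta$. The site $w/2$ is at distance $\beta/2$ from $\Lambda_s$. By
$S$-similarity, it is at distance $1/2$ from some $x\in\Lambda$.

The points $x$ and $x-w$ lie in the same coset, so at least one of them is
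outside $T$ and has norm at least $r$. Both have norms between
$(\beta-1)/2$ and $(\beta+1)/2$, which proves the first bound. In
particular both are nonzero, and so both have norm at least $1$. The
parallelogram law gives $\|x\|^2+\|x-w\|^2=(\beta^2+1)/2$. Hence each
squared norm is at most $(\beta^2-1)/2$.
\end{IEEEproof}

\begin{theorem}
\label{th:finite}
Suppose that a lattice of dimension $L\ge2$ has a centric, $S$-similar
sublattice of index $N\ge2$. Then $N<14^L$, and the packing density of the
lattice is at least $2^{-L/2}/e$. Consequently, only finitely many such
pairs $(L,N)$ exist.
\end{theorem}
\begin{IEEEproof}
Normalize as in Lemma \ref{lem:radius}, and let $\mu$ be the covering
radius of $\Lambda$. A vertex of a Voronoi cell is equidistant from at
least three nearest lattice points, whose mutual distances are at least
$1$. So $\mu\ge1/\sqrt3$.

Every point of $\mathbb{R}^L$ is within $\mu$ of $\Lambda$, and every point
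of $\Lambda$ is within $r$ of $\Lambda_s$. Thus $\beta\mu\le\mu+r$. By the
first bound of the lemma, $(\beta-1)/\sqrt3\le(\beta+1)/2$. This gives
$\beta\le7+4\sqrt3<14$.

Next let $V$ be the Voronoi cell of $\Lambda$, and let $\sigma^2$ be the
mean of $\|x\|^2$ over $V$. The set $T+V$ is a fundamental region of
$\Lambda_s$. Since $V=-V$, its mean squared norm is at most
$r^2+\sigma^2$. Among the fundamental regions of $\Lambda_s$, the Voronoi
cell has the least mean squared norm, namely $\beta^2\sigma^2$. Hence
$(\beta^2-1)\sigma^2\le r^2$, and the second bound of the lemma gives
$\sigma^2\le1/2$.

Let $R$ be the radius of a ball with the volume of $V$. The ball minimizes
the mean squared norm for its volume, so $\frac L{L+2}R^2\le\sigma^2$. The
packing density of $\Lambda$ is therefore
\[
(2R)^{-L}\ \ge\ 2^{-L/2}\left(1+\frac2L\right)^{-L/2}
\ \ge\ \frac{2^{-L/2}}e .
\]
By the theorem of Kabatiansky and Levenshtein \cite{KL}, every sphere
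packing in $\mathbb{R}^L$ has density at most $2^{-(0.599+o(1))L}$. So $L$
is bounded, and then so is $N$.
\end{IEEEproof}

Remark VI.1: Theorem \ref{th:finite} limits the hypotheses of the
optimality theorem in \cite{HW}. It does not say that the greedy algorithm
is suboptimal whenever they fail. For example, $3\Z^L$ is not centric for
$L=5$ or $6$, yet the greedy algorithm is optimal there by Theorem
\ref{th:cubic}.

\section{Conclusion}
\label{sec:end}

Local adjustment between cells with a common facet does not make the greedy
index assignment optimal, for any number of descriptions or any loss
probability. With two descriptions it can leave a loss in $d_s$ arbitrarily
close to a factor $2$ on similar sublattices, and $5/2$ on general ones. On
the other hand, for every clean sublattice, no shift-invariant assignment
with averaging decoders improves on the greedy one by more than a factor
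$5$. The known sufficient conditions for exact optimality with $K=2$ cover
only finitely many nontrivial pairs $(L,N)$ beyond the scalar case.

The worst-case ratio is determined exactly only in the classes of Corollary
\ref{cor:exact}. Over all clean sublattices we have placed the ratio of the
greedy algorithm between $4$ and $5$, and that of the augmented algorithm
between $5/2$ and $5$. Their exact values remain open.

\begin{thebibliography}{99}

\bibitem{V93} V.~A. Vaishampayan, ``Design of multiple description scalar
quantizers,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~3,
pp.~821--834, 1993.

\bibitem{VSS} V.~A. Vaishampayan, N.~J.~A. Sloane, and S.~D. Servetto,
``Multiple-description vector quantization with lattice codebooks: Design
and analysis,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, no.~5,
pp.~1718--1734, 2001.

\bibitem{DSV} S.~N. Diggavi, N.~J.~A. Sloane, and V.~A. Vaishampayan,
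``Asymmetric multiple description lattice vector quantizers,'' \emph{IEEE
Trans. Inf. Theory}, vol.~48, no.~1, pp.~174--191, 2002.

\bibitem{OJH} J.~{\O}stergaard, J.~Jensen, and R.~Heusdens, ``$n$-channel
entropy-constrained multiple-description lattice vector quantization,''
\emph{IEEE Trans. Inf. Theory}, vol.~52, no.~5, pp.~1956--1973, 2006.

\bibitem{HW} X.~Huang and X.~Wu, ``Optimal design of multiple description
lattice vector quantizers,'' arXiv:cs/0609123, 2006.

\bibitem{LZ} M.~Liu and C.~Zhu, ``$M$-description lattice vector
quantization: Index assignment and analysis,'' \emph{IEEE Trans. Signal
Process.}, vol.~57, no.~6, 2009.

\bibitem{ZKK} G.~Zhang, J.~Klejsa, and W.~B. Kleijn, ``Optimal index
assignment for multiple description scalar quantization,''
arXiv:1109.2543, 2011.

\bibitem{ZF} R.~Zamir and M.~Feder, ``On lattice quantization noise,''
\emph{IEEE Trans. Inf. Theory}, vol.~42, no.~4, pp.~1152--1159, 1996.

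\bibitem{OZ} J.~{\O}stergaard and R.~Zamir, ``Multiple-description coding
by dithered delta-sigma quantization,'' \emph{IEEE Trans. Inf. Theory},
vol.~55, no.~10, pp.~4661--4675, 2009.

\bibitem{CJSC} A.~Campello, G.~C. Jorge, J.~E. Strapasson, and S.~I.~R.
Costa, ``Perfect codes in the $l_p$ metric,'' arXiv:1506.02517, 2015.

\bibitem{GW} S.~W. Golomb and L.~R. Welch, ``Perfect codes in the Lee
metric and the packing of polyominoes,'' \emph{SIAM J. Appl. Math.},
vol.~18, no.~2, pp.~302--317, 1970.

\bibitem{KL} G.~A. Kabatiansky and V.~I. Levenshtein, ``Bounds for
packings on a sphere and in space,'' \emph{Probl. Inf. Transm.}, vol.~14,
no.~1, pp.~1--17, 1978.

\end{thebibliography}

\end{document}
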